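# The Power Cost of Universal Approximation in Nonlinear Resistive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear resistive networks are studied as low-energy hardware for machine learning, and they are known to be universal approximators. We bound the power that approximation requires, measured relative to the power needed at the readout. First, when inputs are supplied with both signs, resistors and ideal diodes approximate every 1-Lipschitz function $[0,1]^q\to[0,1]$ to accuracy $\epsilon$ with gain and power polynomial in $q$ and $1/\epsilon$. Second, without inverted inputs, power can grow exponentially with the depth of the target. An explicit monotone neural network with $L$ layers costs $q^{\Theta(L)}$, and the lower bound holds for every size, topology and choice of passive monotone elements. Third, with or without inversion, a circuit whose size, gain and power are at most $B$ is approximated by a ReLU neural network with $B^{O(1)}$ units and only $O(\log B)$ layers. Hence general deep networks cannot be translated into such circuits at polynomial cost, unless every polynomial-time computation can be parallelized. The lower bounds come from expressing the minimum energy of a passive network as the rank of a matrix.

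## 1 Introduction

The energy consumption of machine learning has renewed interest in computing with analog physics. Resistive networks are a prominent candidate. They compute by relaxing to a steady state, they can be trained with local rules by equilibrium propagation (Scellier & Bengio, 2017; Kendall et al., 2020), and small self-learning circuits have been built (Dillavou et al., 2022).

Their expressivity is now well understood. Scellier & Mishra (2023) proved that resistors, ideal diodes and amplified inputs of both signs can approximate any continuous function. Van Waarde et al. (2026) removed the amplifiers and showed that monotonicity and shift equivariance are then the only constraints. Universality has also been reported for current-driven networks with differential readout (Haber et al., 2026) and for networks with negative differential conductance (Lipka-Bartosik et al., 2026).

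These theorems do not bound power, the resource that motivates the field. In the construction of Scellier and Mishra, the conductances of layer $\ell$ are scaled by $\gamma^\ell$ with $\gamma\ll1$, and the input gain is a product of one factor per layer. They point out that both features are impractical, and they ask for theorems with more realistic assumptions. Their simulations, with up to three hidden layers, suggest that the conductance scaling may be avoidable. Power has been reduced empirically (Stern et al., 2024; Haber et al., 2026), but we know of no earlier result deciding whether an exponential cost is intrinsic.

We address this question with three theorems.

- **With inverted inputs, power escapes the curse of dimensionality** (Theorem 1). Polynomial gain and power suffice for every Lipschitz target, provided the network may be very large.
- **Without inverted inputs, exponential power is necessary** (Theorem 2). This holds even for monotone targets that small neural networks compute. The bound is unconditional, is independent of the size and the devices, and is tight up to a constant in the exponent.
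- **Polynomial resources give only logarithmic depth** (Theorem 3). This applies to all the networks considered here, including those of Scellier and Mishra, and it reverses the direction of their translation.

The proofs use tools from complexity theory. Theorem 1 builds on catalytic computation (Buhrman et al., 2014), specifically on the amortized branching programs of Potechin (2017) and Cook & Mertz (2024). Theorem 2 uses the rank method of Razborov (1990), as developed by Robere et al. (2016). Our contribution is to connect these tools to electrical power, in both directions.

## 2 Nonlinear Resistive Networks

A network is a finite multigraph with $N$ oriented branches and no loops or isolated nodes. It receives an input $x\in[0,1]^q$ and has the following parts.

- **Sources.** Each *source node* $a$ is held at a potential $\alpha_a x_{j(a)}+\beta_a$, by a controlled voltage source in series with a constant one. Ground is a source node with potential $0$. All other nodes are *free*. The network is *non-inverting* if every $\alpha_a\ge0$.
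- **Passive monotone elements.** Each branch $e$ has a lower semicontinuous convex function $\varphi_e:\mathbb R\to[0,\infty]$ with $\varphi_e(0)=0$. Its current and voltage satisfy $i_e\in\partial\varphi_e(v_e)$. A resistor has $\varphi_e(v)=g_ev^2/2$. An ideal diode has $\varphi_e(v)=0$ for $v\le0$ and $\infty$ otherwise. Any nondecreasing characteristic through the origin is allowed, such as that of a Shockley diode.
- **Output.** One free node is the output. It is joined to ground by a resistor of conductance $g>0$, the *load*, which models the readout.

A *steady state* consists of potentials and currents that satisfy the branch laws and Kirchhoff's current law (KCL) at the free nodes. We consider networks that have a steady state for every input, and we fix one for each input. The output potential is denoted by $F(x)$. The deep resistive networks of Scellier and Mishra have this form once a load is attached.

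Let $V$ be the largest absolute value taken by a source potential. It measures the gain. With $I_a(x)$ the current delivered by source node $a$, put
$$I=\sup_x\sum_{a\ne\text{ground}}|I_a(x)|,\qquad P=\sup_x\sum_e i_ev_e .$$
Here $P$ is the dissipated power, and $VI$ is the power consumed when the sources are fed from supply rails at $\pm V$. KCL gives $P\le VI$.

Multiplying every $\varphi_e$ by the same constant changes the power but not $F$, so power must be measured against the load. A signal at the resolution limit $\epsilon$ delivers $g\epsilon^2$ to the load. We therefore define the *power ratio*
$$W=P/(g\epsilon^2).$$

The *co-content* of a vector of potentials is $E(v)=\sum_e\varphi_e(v_e)$ (Millar, 1951). We use the following standard facts.

**Lemma 1 (Variational principle).** *Let $v^*$ be the potentials of the steady state, and let $v$ agree with $v^*$ on the source nodes. Then $0\le E(v^*)\le P$ and*
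$$E(v)\ge E(v^*)+\tfrac12\sum_{\text{resistors }e}g_e(v_e-v_e^*)^2 .$$
*All steady states minimize $E$, and all minimizers have the same voltage across each resistor. Some minimizer has all its potentials in $[-V,V]$.*

We can now state the main results. All implied constants are absolute.

**Theorem 1 (Universal approximation with polynomial power).** *Let $f:[0,1]^q\to[0,1]$ and $0<\epsilon<1$. Let $K\ge4/\epsilon$ be an integer such that $|f(x)-f(x')|\le\epsilon/4$ whenever $\|x-x'\|_\infty\le1/K$. There is a network of ideal diodes, identical resistors and a load such that $|F-f|\le\epsilon$ on $[0,1]^q$ and*
$$V\le(qK)^{O(1)},\qquad P/g\le VI/g\le(qK)^{O(1)},\qquad N\le(3qK)^{q+O(1)} .$$

Every continuous $f$ admits such a $K$. If $f$ is 1-Lipschitz for $\|\cdot\|_\infty$, one can take $K=\lceil4/\epsilon\rceil$.

A *min–max network* is a feedforward network in which each gate takes the minimum or the maximum of some inputs and some gates of earlier layers. It can be rewritten as a ReLU neural network with polynomial overhead.

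**Theorem 2 (Exponential power without inversion).** *For all integers $h\ge2$ and $m\ge16h^2$ there is an explicit $f:[0,1]^q\to[0,1]$, with $m^3\le q\le m^4$, that is computed by a min–max network with $2h$ layers and at most $2q$ gates and has the following properties.*

*(a) Every non-inverting network with $|F-f|\le1/4$ on $\{0,1\}^q$ satisfies*
$$P/g\ge q^{h/8-1}/68 .$$

*(b) Some non-inverting network of $O(q)$ resistors and ideal diodes has $F=f$ and $P/g\le q^{3h}$.*

For $m=16h^2$ and large $h$, the lower bound is $\exp(\Omega(q^{1/8}))$. The target is monotone and shift-equivariant, so it lies in the class identified by van Waarde et al. (2026). It is also 1-Lipschitz, so Theorem 1 applies to it. Inverted inputs are therefore unnecessary for representing this function, yet they reduce its power cost from exponential to polynomial.

**Theorem 3 (Approximation of a resistive network with a shallow ReLU network).** *Consider any network with $I<\infty$, let $0<\epsilon\le V$, and put*
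$$B=q+N+\frac V\epsilon+\frac{VI}{g\epsilon^2}.$$
*There is a ReLU neural network with $B^{O(1)}$ units and $O(\log B)$ layers whose output is within $3\epsilon$ of $F$ on $[0,1]^q$.*

Thus a target that ReLU networks with $L$ layers and $2^L$ units cannot approximate requires $B\ge2^{\Omega(L)}$. For Boolean functions we obtain a two-sided statement.

**Corollary 1 (Cost and circuit depth).** *Let $\chi:\{0,1\}^q\to\{0,1\}$ depend on all its $q\ge2$ variables, and let $\Delta$ be the least depth of a Boolean circuit of fan-in two for $\chi$. Let $B(\chi)$ be the infimum of $B$, at $\epsilon=1/4$, over networks with $|F-\chi|\le1/4$ on $\{0,1\}^q$. Then $\chi$ has a circuit of size $B(\chi)^{O(1)}$ and depth $O(\log^2B(\chi))$, and*
$$2^{\Omega(\sqrt\Delta)}\le B(\chi)\le2^{O(\Delta)} .$$

Every Boolean circuit can be written as a ReLU network with weights in $\{0,\pm1\}$. A translation of these networks with polynomial $B$ would therefore place $\mathsf P$ in nonuniform $\mathsf{NC}^2$, contrary to a standard conjecture. The corollary also shows that the exponential size in Theorem 1 is unavoidable. Indeed, most Boolean functions need circuits of size $2^{\Omega(q)}$, and each extends to a 1-Lipschitz function on the cube.

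Sections 3 and 4 describe the constructions and the intermediate results. All proofs are in Appendix A.

## 3 Universal Approximation Through Switching Networks

A direct lookup table spends power on all its entries, while only one of them drives the load. We instead build a table through which many signals travel at once, all carrying the correct answer. There are three steps: a program made of permutations, a switch made of diodes, and their assembly into a network.

### 3.1 Permutation Program

Choose a prime $p$ with $qK+1<p\le3qK$. Put $\Omega=\mathbb F_p^q\times\mathbb F_p$ and $\ell=2q(p-1)$. The next lemma is a form of the interpolation argument of Cook & Mertz (2024).

**Lemma 2 (A short program for any table).** *Let $T:\{0,\dots,K\}^q\to\mathbb F_p$. There are indices $j_s$ and permutations $\pi_{s,d}$ of $\Omega$, for $1\le s\le\ell$ and $0\le d\le K$, such that for every $k\in\{0,\dots,K\}^q$,*
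$$\pi_{\ell,k_{j_\ell}}\circ\cdots\circ\pi_{1,k_{j_1}}:\ (\tau,w)\mapsto(\tau,w+T(k)).$$

### 3.2 Diode Switch

We use the classical four-diode bridge. A *switch* with ends $a,b$ and control $c$ has two internal nodes. The upper node is joined by a unit resistor to a source at $+c$, and diodes point from it to $a$ and $b$. The lower node is joined by a unit resistor to a source at $-c$, and diodes point to it from $a$ and $b$. A *state* of the switch satisfies its branch laws and KCL at the two internal nodes.

**Lemma 3 (Equations of a switch).**

1. *(Open.) If $c\le-\max(|v_a|,|v_b|)$, there is a state in which no current flows.*
2. *(Closed.) If $v_a=v_b=u$ and $|u|+|\iota|\le c$, there is a state that draws the current $u+\iota$ from $a$ and $u-\iota$ from $b$.*
3. *For any $c$ and any $S\ge0$, the co-content of the switch, minimized over its internal nodes, does not increase when $v_a$ and $v_b$ are clipped to $[0,S]$.*

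A closed switch thus acts as a wire with a unit leak at each end.

### 3.3 Approximating a Function With a Switching Network

Let $T(k)\in\{0,\dots,K\}$ be an integer nearest to $Kf(k/K)$, and apply Lemma 2. Define
$$J=\ell(K+2),\qquad S=4J+3,\qquad R=qKS,\qquad A=6RS,\qquad g=Rp^q .$$
The network consists of $R$ copies of the program, which share the output node and its load $g$. Copy $r\in\{0,\dots,R-1\}$ reads the shifted coordinates $z_j=Kx_j+r/R$. It has nodes $(s,\omega)$ for $0\le s\le\ell$ and $\omega\in\Omega$, connected as follows.

1. For each $s\ge1$, $\omega\in\Omega$ and $0\le d\le K$, two switches in series lead from $(s-1,\omega)$, through a new middle node, to $(s,\pi_{s,d}(\omega))$. The first has control $A(z_{j_s}-d)$. The second has control $A(d+1-z_{j_s})$.
2. Each node $(\ell,(\tau,w))$, with $w\in\{0,\dots,p-1\}$, is joined by a unit resistor to a constant source at $S\min(w,K)/K$.
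3. Each *tap* $(0,(\tau,0))$ is joined by a unit resistor to the output.

There are $g$ taps in total, and only polynomially many elements per tap. This is why the power per unit of load is polynomial.

## 4 Lower Bounds Through Minimum Cuts

We turn a network into a minimum cut problem, and then turn cuts into ranks. Ranks can be computed in few layers, which gives Theorem 3. They also obey algebraic inequalities, which give Theorem 2.

### 4.1 From Networks to Cuts

Let $X\subseteq[0,1]^q$, and let $I_X<\infty$ bound the total source current on $X$. For $0<\epsilon\le V$, put
$$\Lambda=I_X+2gV,\qquad Q=\Big\lceil\frac{64N\Lambda V}{g\epsilon^2}\Big\rceil,\qquad\delta=\frac{2V}Q,\qquad D=4NQ .$$
The *levels* are $\lambda_k=-V+k\delta$ for $0\le k\le Q$. A *rounding* $\kappa$ of $x$ assigns to each source node $a$ an index $\kappa_a$ such that $\lambda_{\kappa_a}$ is within $\delta$ of the potential of $a$. In a directed multigraph, $\operatorname{cut}(Z)$ denotes the number of arcs leaving the vertex set $Z$.

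**Lemma 4 (A network as a minimum cut).** *Let $\theta\in(-V,V]$. There is a directed multigraph with $O(N^2Q^3)$ arcs on the vertices $(a,l)$, where $a$ is a node and $1\le l\le Q$, and a vertex $o$ belonging to the output node, with the following property.*

*For $\sigma\in\{0,1\}$, let $c(\kappa,\sigma)$ be the minimum of $\operatorname{cut}(Z)$ over sets $Z$ that contain a source vertex $(a,l)$ exactly when $l\le\kappa_a$, and that contain $o$ exactly when $\sigma=1$. Let $\kappa$ be a rounding of $x\in X$. If $\sigma=1$ and $F(x)\ge\theta+\epsilon$, or if $\sigma=0$ and $F(x)\le\theta-\epsilon$, then*
$$c(\kappa,\sigma)\le(4W+\tfrac12)D,\qquad c(\kappa,1-\sigma)\ge c(\kappa,\sigma)+D .$$

The graph is that of Ishikawa (2003) and Ahuja et al. (2004). What matters here is that the ratio of the minimum cut to the gap $D$ is controlled by $W$ alone, however large the graph is.

### 4.2 From Cuts to Ranks

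Consider a loopless directed multigraph with arc set $\mathcal A$ and a set $\mathcal T$ of terminal vertices. For $Y\subseteq\mathcal T$, let $c(Y)=\min\{\operatorname{cut}(Z):Z\cap\mathcal T=Y\}$. Let $d(t)$ be the in-degree of a vertex $t$, and let $U_t\subseteq\mathbb R^{\mathcal A}$ be the coordinate subspace of the arcs incident to $t$. The next lemma is a version of the known linear representability of cut functions (see Kratsch & Wahlström, 2014).

**Lemma 5 (A minimum cut as a rank).** *There are a subspace $H\subseteq\mathbb R^{\mathcal A}$ and a constant $c_0$ such that, for all $Y\subseteq\mathcal T$,*
$$\dim\Big(H+\sum_{t\in Y}U_t\Big)=c(Y)+\sum_{t\in Y}d(t)+c_0 .$$
*The space $H$ is spanned by at most $|\mathcal A|$ vectors with integer entries between $0$ and $2^{|\mathcal T|}|\mathcal A|$.*

Together, the two lemmas give a general lower bound on dissipation.

**Theorem 4 (A rank bound for dissipated power).** *Let $\chi:\{0,1\}^q\to\{0,1\}$ be nonconstant, and let $\epsilon>0$. Suppose that a non-inverting network has $F(x)\ge\theta+\epsilon$ when $\chi(x)=1$, and $F(x)\le\theta-\epsilon$ when $\chi(x)=0$.*

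*Let $M$ be any real matrix whose rows are labelled by inputs $x\in\chi^{-1}(1)$ and whose columns are labelled by inputs $x'\in\chi^{-1}(0)$, with repetitions allowed. Let $M_j$ be its submatrix where $x_j=1$ and $x'_j=0$. Then*
$$\operatorname{rank}M\le(4W+2)\sum_{j=1}^q\operatorname{rank}M_j .$$

The proof turns the network into a multi-target span program, the algebraic form of a linear secret-sharing scheme. Each share is at most $4W+2$ times as long as the secret. The last step is Razborov's argument, as adapted to span programs by Gál (2001) and Beimel et al. (2014).

### 4.3 Pyramid Network

Our target is a form of the generation function of Raz & McKenzie (1999). The pyramid of height $h$ has vertices $(i,j)$ with $0\le i\le h$ and $0\le j\le h-i$. A vertex $w=(i,j)$ in row $i\ge1$ has the predecessors $w'=(i-1,j)$ and $w''=(i-1,j+1)$. The apex is $(h,0)$, and there are $n=h(h+3)/2$ other vertices.

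The apex has the single label $1$, and every other vertex has the labels $1,\dots,m$. For each vertex $w$ and each of its labels $k$, define
$$s_{w,k}=x_{w,k}\quad\text{in row }0,\qquad s_{w,k}=\max_{k',k''}\ \min\big(x_{w,k,k',k''},\,s_{w',k'},\,s_{w'',k''}\big)\quad\text{in higher rows}.$$
The inputs are all the variables $x$ that appear, and $f=s_{\text{apex},1}$. Their number satisfies $m^3\le q\le(n+1)m^3\le m^4$. There are at most $2q$ gates, in $2h$ layers.

**Lemma 6 (A matrix for the pyramid).** *For the restriction of $f$ to $\{0,1\}^q$ there is a matrix as in Theorem 4 with $\operatorname{rank}M=m^n$ and $\operatorname{rank}M_j\le m^{n-h/2}$ for every $j$.*

A bound of this kind is due to Robere et al. (2016). We include a short proof based on reversible pebbling, an idea of de Rezende et al. (2020).

The matching upper bound uses classical diode logic. Given a min–max network, represent each of its inputs by a source node with potential in $[0,1]$, and each gate $b$ by a free node.

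- A max gate has diodes from its arguments to $b$, and a resistor $g_b$ to a source at $-1$.
- A min gate has diodes from $b$ to its arguments, and a resistor $g_b$ to a source at $2$.

**Lemma 7 (Diode logic).** *Suppose that $g_b\ge g+2\sum_{b'}g_{b'}$ for every gate $b$, where $b'$ ranges over the gates strictly downstream of $b$. Then the circuit computes the min–max network exactly, $V\le2$, and both $P$ and $I$ are at most $g+4\sum_bg_b$.*

## 5 Discussion

Universality alone says little about the energy efficiency of resistive networks. Two architectures that can represent the same function may differ exponentially in the power they need for it. Moreover, extra passive layers give no more than logarithmic computational depth within a polynomial budget, whatever monotone devices are used. This suggests that hardware for deep sequential computation will need something beyond a single passive steady state, such as internal amplifiers or repeated use of the circuit.

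The results have several limitations. First, Theorem 1 is not a practical design. It uses ideal diodes and exponentially many resistors, each exponentially weaker than the load. Its wiring depends on the target, its exponents are large, and the energy needed to charge stray capacitances is not counted.

Second, Theorem 2 concerns non-inverting networks read against ground. With inverted inputs, the obstruction for efficiently computable targets is conditional. By Corollary 1, an unconditional superpolynomial bound on $B$ for a function in $\mathsf P$ would separate $\mathsf P$ from nonuniform $\mathsf{NC}^1$.

Third, the model excludes floating sources, three-terminal transistors and the bidirectional amplifiers of Kendall et al. (2020). It would be valuable to know whether an element compatible with equilibrium propagation can escape Theorem 3. Finally, the lower bounds are worst-case statements. They hold however the network is trained, but particular tasks may be much cheaper.

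## A Proofs

We first prove Lemmas 1–3 and deduce Theorem 1. We then prove Lemmas 4 and 5 and deduce Theorem 4, which gives Theorem 2 together with Lemmas 6 and 7. Theorem 3 and Corollary 1 come last.

### A.1 Proof of Lemma 1

In any steady state, each branch satisfies
$$\varphi_e(v_e)\ge\varphi_e(v_e^*)+i_e(v_e-v_e^*).$$
For a resistor, the two sides differ by exactly $g_e(v_e-v^*_e)^2/2$. The linear terms sum to zero, because $v-v^*$ vanishes at the source nodes and KCL holds at the others. This proves the inequality and the claims about minimizers that follow from it. Taking $v_e=0$ in the display gives $\varphi_e(v_e^*)\le i_ev_e^*$, so $E(v^*)\le P$.

Clipping all potentials to $[-V,V]$ leaves the sources unchanged and replaces each branch voltage by a value between $0$ and its old value. This does not increase $E$. ∎

### A.2 Proof of Lemma 2

Interpolate $T$ by a polynomial $\widetilde T$ over $\mathbb F_p$ of degree at most $K$ in each variable. Its total degree is at most $qK\le p-2$. Since $\sum_{t\in\mathbb F_p}t^i=0$ for $0\le i\le p-2$, the values of $\widetilde T(k+t\tau)$ sum to zero over $t$. Hence
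$$T(k)=-\sum_{t\ne0}\widetilde T(k+t\tau)\qquad\text{for every }\tau\in\mathbb F_p^q .$$
For each $t\ne0$ in turn, act on the state $(\tau,w)$ as follows.

1. Add $k_j/t$ to $\tau_j$, for $j=1,\dots,q$.
2. Subtract $\widetilde T(t\tau)$ from $w$, using the current $\tau$.
3. Subtract $k_j/t$ from $\tau_j$, for $j=1,\dots,q$.

Each operation is a permutation that depends on at most one coordinate of $k$. Merging operation 2 with the one before it leaves $2q$ steps for each $t$. In total, $\tau$ is restored and $w$ increases by $T(k)$. ∎

### A.3 Proof of Lemma 3

For part 1, put the upper node at $c$ and the lower node at $-c$. No diode has positive voltage, and no current flows.

For part 2, put both internal nodes at $u$. Let the upper diodes carry $(c-u-\iota)/2$ to $a$ and $(c-u+\iota)/2$ to $b$. Let the lower diodes carry $(c+u+\iota)/2$ from $a$ and $(c+u-\iota)/2$ from $b$. These currents are nonnegative, satisfy KCL at the internal nodes, and give the stated currents at the ends.

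For part 3, the minimized co-content is
$$E_c(v_a,v_b)=\tfrac12\big(c-\min(v_a,v_b)\big)_+^2+\tfrac12\big(c+\max(v_a,v_b)\big)_+^2 .$$
Clip from above at $S\ge0$. If only the larger potential exceeds $S$, the first term is unchanged and the second does not increase. If $\mu=\min(v_a,v_b)>S$, then
$$E_c(v_a,v_b)\ge E_c(\mu,\mu)\ge E_c(S,S),$$
because $t\mapsto E_c(t,t)$ is even and convex. Clipping from below at $0$ follows from the case $S=0$ and the symmetry $E_c(-v_a,-v_b)=E_c(v_a,v_b)$. ∎

### A.4 Proof of Theorem 1

**Existence and range.** The co-content is a nonnegative convex quadratic on the polyhedron defined by the diodes. This polyhedron is nonempty, since the diodes join only free nodes. The minimum is therefore attained, and its Lagrange multipliers are the diode currents of a steady state.

Clip the output and the ends of all switches to $[0,S]$, and minimize again over the internal nodes. By Lemma 3, this does not increase the co-content of any switch. Nor does it increase that of the other resistors, whose sources lie in $[0,S]$. By Lemma 1, the output $y=F(x)$ and all tap potentials lie in $[0,S]$.

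**Good copies.** Fix $x$. Call a copy *good* if every $z_j$ is at distance at least $1/(2R)$ from the integers. Each coordinate excludes at most one value of $r$, so at most $q$ copies are bad. In a good copy, put $k_j=\lfloor z_j\rfloor\in\{0,\dots,K\}$. Then $\|k/K-x\|_\infty\le1/K$, so
$$|T(k)/K-f(x)|\le\epsilon/4+1/(2K)\le\epsilon/2. \tag{1}$$

Every control in a good copy has absolute value at least $3S$. Call a switch closed if its control is positive, and open otherwise. In step $s$, both switches of a pair are closed if $d=k_{j_s}$. Only the first is closed if $d<k_{j_s}$, and only the second if $d>k_{j_s}$.

Since every $\pi_{s,d}$ is a permutation, the closed switches form disjoint trees, one for each trajectory of the program. Step $s$ contributes to each tree two switches on the trajectory, $k_{j_s}$ pendant switches at the earlier node, and $K-k_{j_s}$ at the later node. Each tree therefore has exactly $J$ switches.

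Regard the output as a source at $y$. Let $\beta\in[0,S]$ be the potential of the constant source at the end of a tree. Give all nodes of that tree the potential
$$u=\frac{\beta+y}{2J+2}\ \text{ if it contains a tap},\qquad u=\frac\beta{2J+1}\ \text{ otherwise}.$$
The currents injected into the tree by its one or two attached resistors and its $2J$ unit leaks sum to zero. Their absolute values sum to at most $4S$. They can thus be routed along the tree with $|\iota|\le2S$ through each switch.

As $0\le u\le S$, part 2 of Lemma 3 applies to the closed switches and part 1 to the open ones. We have constructed a steady state of the copy. By Lemma 1, its tap potentials are the true ones. By Lemma 2, every tap of the copy has $\beta=ST(k)/K$.

**Accuracy.** There are $g$ taps and the load is $g$, so KCL at the output says that the mean tap potential is $2y$. For a tap at potential $u$, put
$$\xi=(2J+2)u-y-Sf(x).$$
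The mean of $\xi$ over all taps is $S(y-f(x))$. In a good copy, $|\xi|\le S\epsilon/2$ by (1). In every copy, $|\xi|\le(2J+2)S\le S^2$. Hence
$$|y-f(x)|\le\frac\epsilon2+\frac{qS}R=\frac\epsilon2+\frac1K\le\epsilon .$$

**Resources.** We have $V\le A(K+1)=O(q^5K^6)$. The sources other than ground are attached only to unit resistors, of which there are $gp(4\ell(K+1)+1)$. Each carries a current of at most $2V$, by Lemma 1. Thus
$$VI/g\le2V^2p\,\big(4\ell(K+1)+1\big)=O(q^{13}K^{15}).$$
Finally, $N=O(Rp^{q+1}\ell K)\le(3qK)^{q+O(1)}$. ∎

### A.5 Proof of Lemma 4

**Bounding the slopes.** Fix $x\in X$ and orient each conducting branch along its current. Since $i_ev_e\ge0$, all voltages on a directed cycle are zero. The set $\partial\varphi_e(0)$ is an interval containing $0$. We may therefore cancel circulating currents until the flow is acyclic, without changing the potentials, the source currents or the dissipation. An acyclic flow decomposes into paths from sources that deliver current to sources that absorb it. Each path has an end other than ground, so now $|i_e|\le I_X$ on every branch.

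Replace each $\varphi_e$, except that of the load, by
$$\widetilde\varphi_e(v)=\inf_t\big(\varphi_e(t)+\Lambda|v-t|\big).$$
This function is convex, nonnegative, zero at zero and $\Lambda$-Lipschitz. We have $\widetilde\varphi_e\le\varphi_e$, and $|i_e|\le\Lambda$ gives $\widetilde\varphi_e(v)\ge\varphi_e(v_e^*)+i_e(v-v_e^*)$. So $i_e\in\partial\widetilde\varphi_e(v_e^*)$, and the steady states for $x\in X$ persist. We may thus assume that all the $\varphi_e$, including that of the load, are $\Lambda$-Lipschitz on $[-2V,2V]$.

**The graph.** Put $\eta=g\epsilon^2/(16NQ)$, so that $\eta D=g\epsilon^2/4$. Moving outward from $k=0$ in each direction, round the increments of $k\mapsto\varphi_e(k\delta)/\eta$ down to integers. The rounded increments are nonnegative and nondecreasing. For $|k|\le Q$ they define a function
$$\psi_e(k)=\sum_{r=0}^{Q-1}\big(n^+_{e,r}(k-r)_++n^-_{e,r}(-k-r)_+\big),\qquad0\le\varphi_e(k\delta)-\eta\psi_e(k)\le Q\eta ,$$
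with nonnegative integers $n^\pm_{e,r}$ such that $\sum_rn^\pm_{e,r}\le\Lambda\delta/\eta$.

For a branch $e$ from $a$ to $b$, each $r$, and $1\le l\le Q-r$, create $n^+_{e,r}$ arcs $(a,l+r)\to(b,l)$ and $n^-_{e,r}$ arcs $(b,l+r)\to(a,l)$. This makes at most $2NQ\Lambda\delta/\eta\le NQ^2$ arcs. For every node $a$ and every $l<Q$, add $NQ^2+1$ arcs $(a,l+1)\to(a,l)$. Let $o=(\text{output},l_0)$, where $l_0$ is the least index with $\lambda_{l_0}\ge\theta$.

The added arcs force every set attaining $c(\kappa,\sigma)$ to have the form $Z_k=\{(a,l):l\le k_a\}$. For such a set,
$$\operatorname{cut}(Z_k)=\sum_{e=(a,b)}\psi_e(k_a-k_b),$$
and $o\in Z_k$ exactly when the output level is at least $\theta$. If potentials $v_a\in[-V,V]$ satisfy $|v_a-\lambda_{k_a}|\le\delta$ at every node, then
$$|E(v)-\eta\operatorname{cut}(Z_k)|\le2N\Lambda\delta+NQ\eta\le g\epsilon^2/8. \tag{2}$$

**The two bounds.** Let $x,\kappa,\sigma$ be as in the lemma, and let $E^*\le P$ be the minimum co-content. Take a minimizer with potentials in $[-V,V]$ and round its free nodes to the nearest levels. Since $\delta\le\epsilon^2/(64V)<\epsilon$, the output stays on the same side of $\theta$. By (2),
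$$\eta\,c(\kappa,\sigma)\le E^*+g\epsilon^2/8 .$$

Now take $Z_k$ attaining $c(\kappa,1-\sigma)$. Give the free nodes the potentials $\lambda_{k_a}$, and give the sources their true potentials. The output then differs from $F(x)$ by at least $\epsilon$. Lemma 1, applied to the load, and (2) give
$$\eta\,c(\kappa,1-\sigma)\ge E^*+g\epsilon^2/2-g\epsilon^2/8 .$$
Both claims follow from $\eta D=g\epsilon^2/4$. ∎

### A.6 Proof of Lemma 5

Let $\mathcal H$ be the set of nonterminal vertices, and let $\Gamma(Z)$ be the set of arcs with an end in $Z$. Every such arc either has its head in $Z$ or leaves $Z$, so
$$|\Gamma(Z)|=\operatorname{cut}(Z)+\sum_{w\in Z}d(w).\tag{3}$$

For each $w\in\mathcal H$ take $d(w)$ vectors supported on $\Gamma(\{w\})$, with independent indeterminates as entries. Let $H$ be their span. The dimension in the lemma equals $|\Gamma(Y)|$ plus the rank of these vectors after the coordinates in $\Gamma(Y)$ are deleted.

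The rank of a matrix whose nonzero entries are independent indeterminates is the size of a maximum matching in its support (Edmonds, 1967). By König's theorem, this size is the minimum, over sets of columns, of the number of columns outside the set plus the number of rows that meet it. Columns of the same vertex have the same support, so they may be taken together. The dimension is therefore
$$\min_{Z\subseteq\mathcal H}\Big(|\Gamma(Z\cup Y)|+\sum_{w\in\mathcal H\setminus Z}d(w)\Big)=c(Y)+\sum_{t\in Y}d(t)+\sum_{w\in\mathcal H}d(w),$$
where the equality uses (3).

For each $Y$ choose a nonzero minor of maximal order. Their product is a nonzero polynomial of degree at most $2^{|\mathcal T|}|\mathcal A|$. It is nonzero at some integer point in the stated range, and substituting that point preserves all the ranks. ∎

### A.7 Proof of Theorem 4

**From the network to subspaces.** We may assume $W<\infty$. Since $\chi$ is nonconstant and $|F|\le V$, we have $\epsilon\le V$ and $|\theta|<V$. Apply Lemma 4 to the finite set $X=\{0,1\}^q$, rounding each source potential down to a level.

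The network is non-inverting. Each source vertex is therefore required to lie in $Z$ always, or never, or exactly when a certain $x_j$ equals $1$. Merge these classes into vertices $t_+$, $t_-$ and $w_1,\dots,w_q$ respectively, and delete loops. An empty class gives an isolated vertex.

Put $C=\lceil(4W+\frac32)D\rceil\le(4W+2)D$. Join a new vertex $t_j$ to $w_j$ by $C$ arcs in each direction. Join a new vertex $t_0$ to $o$ by $D$ arcs in each direction. The terminals are $t_+,t_-,t_0,t_1,\dots,t_q$.

Let $Y(x,\sigma)$ consist of $t_+$, the $t_j$ with $x_j=1$, and $t_0$ if $\sigma=1$. Write $c_x=c(\kappa,\chi(x))$, where $\kappa$ is the chosen rounding of $x$. By Lemma 4, the best cut that keeps each $w_j$ on the side of $t_j$ has value $c_x+D\,\mathbf 1[\sigma\ne\chi(x)]$, which is at most $C$. Any other cut has value at least $C$. Hence
$$c(Y(x,\sigma))=c_x+D\,\mathbf 1[\sigma\ne\chi(x)] .$$

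Apply Lemma 5 and write $U_j=U_{t_j}$. Then $\dim U_0=2D$, and $\dim U_j=2C$ for $j\ge1$. Put $H'=H+U_{t_+}$ and $H_x=H'+\sum_{j:x_j=1}U_j$. Since $d(t_0)=D$,
$$\dim(H_x+U_0)-\dim H_x=\begin{cases}0&\text{if }\chi(x)=1,\\2D&\text{if }\chi(x)=0.\end{cases}$$
Thus $U_0\subseteq H_x$ in the first case, and $U_0\cap H_x=0$ in the second.

**From subspaces to ranks.** For $\chi(x)=1$, choose linear maps $\Phi_j(x):U_0\to U_j$, with $\Phi_j(x)=0$ when $x_j=0$, such that $\zeta-\sum_j\Phi_j(x)\zeta\in H'$ for all $\zeta\in U_0$. For $\chi(x')=0$, choose a linear map $\Psi(x'):\mathbb R^{\mathcal A}\to U_0$ that is the identity on $U_0$ and vanishes on $H_{x'}$. Then
$$\sum_{j=1}^q\Psi(x')\Phi_j(x)=\mathrm{id}_{U_0},$$
and the $j$th term vanishes unless $x_j=1$ and $x'_j=0$.

Multiply this identity by $M(x,x')$, and regard it as the $(x',x)$ block of a large matrix. The right side is $M^\top\otimes\mathrm{id}_{U_0}$, which has rank $2D\operatorname{rank}M$. Apart from zero blocks, the $j$th term on the left is $M_j^\top\otimes\mathrm{id}_{U_j}$ multiplied on both sides by block diagonal matrices. Its rank is at most $2C\operatorname{rank}M_j$. The theorem follows from subadditivity of rank and $C/D\le4W+2$. ∎

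### A.8 Proof of Lemma 6

**Pebbling.** A *move* adds to a set, or removes from it, a vertex whose predecessors all lie in the set. Let $\mathcal R$ be the family of sets reachable from $\emptyset$ by moves, through sets of size at most $h$. No set of $\mathcal R$ contains the apex, by the following argument of Cook (1974).

Otherwise, there is a first moment at which the set meets every path from row $0$ to the apex. The last move added a vertex on a path $\pi$ that was previously missed. This vertex is in row $0$, since otherwise its predecessor on $\pi$ was already in the set. From each of the $h$ higher vertices of $\pi$, descend through the predecessor that is not on $\pi$, and continue in a straight line to row $0$. Below their starting points, these $h$ descents are disjoint from each other and from $\pi$. Each must meet the set, which therefore has at least $h+1$ elements. This is a contradiction.

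**Rows and columns.** A row is a choice $\rho$ of one label $\rho_w$ for each vertex. Its input has ones exactly at the variables $x_{w,\rho_w}$ in row $0$ and $x_{w,\rho_w,\rho_{w'},\rho_{w''}}$ in higher rows. By induction $s_{w,\rho_w}=1$, so $f=1$.

A column is a choice of bits $b_{w,k}$ with $b_{\text{apex},1}=1$. Its input has $x_{w,k}=1-b_{w,k}$ in row $0$. In higher rows, $x_{w,k,k',k''}=0$ exactly when $b_{w,k}=1$ and $b_{w',k'}=b_{w'',k''}=0$. By induction $b_{w,k}=1$ implies $s_{w,k}=0$, so $f=0$.

Define
$$M(\rho,b)=\sum_{Z\in\mathcal R}(-1)^{|Z|}\prod_{w\notin Z}b_{w,\rho_w}.$$
Each row is a multilinear polynomial in the free bits. It has a single monomial of the top degree $n$, coming from $Z=\emptyset$, and this monomial determines $\rho$. The rows are thus linearly independent, and $\operatorname{rank}M=m^n$.

**Submatrices.** Let the $j$th input belong to the vertex $w$. On $M_j$, the bit $b_{w,\rho_w}$ is $1$, and the bits selected by $\rho$ at the predecessors of $w$ are $0$. Only sets $Z$ that contain all predecessors of $w$ contribute. Among these, toggling $w$ pairs terms that cancel, except when $w\notin Z$ and $|Z|=h$. If $w$ is the apex, all contributing sets are of this exceptional type, since the apex cannot be reached.

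There remain at most
$$\binom nh\le\Big(\frac{e(h+3)}2\Big)^h\le(4h)^h\le m^{h/2}$$
terms. Each depends on $\rho$ only outside $Z$, so it has rank at most $m^{n-h}$. Hence $\operatorname{rank}M_j\le m^{n-h/2}$. ∎

### A.9 Proof of Lemma 7

Give each node the value of its gate. Then no diode has positive voltage. Let each gate select one argument that attains its value, and let only the selected diodes conduct. They have zero voltage and form a forest rooted at the sources.

KCL determines the current in the diode selected by $b$. The resistor of $b$ contributes between $g_b$ and $2g_b$ in the forward direction. All other contributions come from the load and from resistors of downstream gates. Their total magnitude is at most $g+2\sum_{b'}g_{b'}\le g_b$. The diode current is therefore nonnegative, and we have a steady state.

Each gate resistor has voltage at most $2$ in magnitude, and the load has voltage at most $1$. This bounds $P$. Each resistor current is counted at most twice in $I$, and the load current at most once. This bounds $I$. ∎

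### A.10 Proof of Theorem 2

For (a), apply Theorem 4 with $\theta=1/2$, $\epsilon=1/4$ and the matrix of Lemma 6. Since $W=16P/g$ and $m\ge q^{1/4}$,
$$64P/g+2\ge m^{h/2}/q\ge q^{h/8-1}.$$
On an input with $f=1$, the load alone dissipates at least $9g/16$. So $2\le4P/g$, which proves (a).

For (b), give the gates of layer $i$ the conductance $g(4q+1)^{2h-i}$. There are at most $2q$ gates, so the hypothesis of Lemma 7 holds. The circuit has $O(q)$ elements, and $P/g\le2(4q+1)^{2h}\le q^{3h}$. ∎

### A.11 Proof of Theorem 3 and Corollary 1

We use the following known fact. *The rank of a $\nu\times\nu$ matrix of $\nu$-bit integers is computed by a circuit of size $\nu^{O(1)}$ and depth $O(\log\nu)$, made of negations and majority gates of unbounded fan-in.* Indeed, the rank of a matrix $G$ can be read from the characteristic polynomial of $G^\top G$ (Ibarra et al., 1980). This polynomial is obtained in $O(\log\nu)$ rounds of integer matrix multiplication (Berkowitz, 1984). Each round has constant depth with majority gates (Chandra et al., 1984).

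**From a rounding to the output.** Apply Lemma 4 with $X=[0,1]^q$ and $I_X=I$, so that $Q=O(B^3)$. Apply Lemma 5 with the source vertices and $o$ as terminals. Up to a fixed constant, $c(\kappa,1)-c(\kappa,0)$ is then a difference of two matrix ranks. The matrices have dimensions $B^{O(1)}$. Their entries are fixed integers of $B^{O(1)}$ bits, or bits $\mathbf 1[l\le\kappa_a]$.

A majority circuit of size $B^{O(1)}$ and depth $O(\log B)$ can therefore test whether $c(\kappa,1)<c(\kappa,0)$. Given any rounding of $x$, it returns $1$ if $F(x)\ge\theta+\epsilon$, and $0$ if $F(x)\le\theta-\epsilon$.

Run these tests in parallel for $\theta=-V+i\epsilon$, with $1\le i\le\lfloor2V/\epsilon\rfloor$. If $\Sigma$ is the sum of their answers, then $-V+\epsilon\Sigma$ is within $2\epsilon$ of $F(x)$.

Each gate has the form $\mathbf 1[t\ge0]$ for an integer-valued affine expression $t$. Replace it by $\mathrm{ReLU}(t+1)-\mathrm{ReLU}(t)$. This preserves the computation on bits and keeps all gate values in $[0,1]$ on other inputs. The estimate therefore always lies in $[-V,V]$.

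**From the input to a rounding.** Use $R=\lceil4NV/\epsilon\rceil$ copies of this ReLU network. In copy $r\in\{0,\dots,R-1\}$, put $z_a=(v_a+V)/\delta+r/R$ for each source node $a$. This is an affine function of $x$. In place of the bit $\mathbf 1[l\le\kappa_a]$, supply
$$\mathrm{ReLU}\big(1+R(z_a-l)\big)-\mathrm{ReLU}\big(R(z_a-l)\big).$$
These values are the bits of the rounding $\kappa_a=\lfloor z_a\rfloor$, unless some $z_a$ lies in an interval $(l-1/R,\,l)$. Each of the at most $2N$ source nodes causes this in at most one copy. The average of the $R$ estimates thus has error at most $2\epsilon+2V\cdot2N/R\le3\epsilon$. This proves Theorem 3.

**Boolean inputs.** Take the single test with $\theta=1/2$ and $\epsilon=1/4$, and round the source potentials down. Each bit of the rounding is a constant, an input bit or its negation, so the test computes $\chi$. A majority gate has a circuit of fan-in two with polynomial size and logarithmic depth. We obtain a circuit for $\chi$ of size $B^{O(1)}$ and depth $O(\log^2B)$. In particular, $B(\chi)\ge2^{\Omega(\sqrt\Delta)}$.

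Conversely, unfold a circuit of depth $\Delta$ into a formula and move its negations to the leaves. This is a min–max tree with at most $2^\Delta$ gates and sources $x_j$ and $1-x_j$. Give a gate at distance $i$ from the root the conductance $3^ig$. Lemma 7 applies, because $3^i=1+2\sum_{i'<i}3^{i'}$. Since $q\le2^\Delta$, it gives $B(\chi)\le2^{O(\Delta)}$. ∎
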